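# Recurrent Neural Networks Learn Long-Term Dependencies from One-Step Gradients: A Nonasymptotic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a randomly initialized recurrent neural network whose state is its own forecast of the near future. It is trained by stochastic gradient descent, with the gradient truncated to a single time step. We prove that it reaches the Bayes risk, up to any $\epsilon>0$, on *every* hidden Markov model with $S$ states and a finite alphabet, and more generally on every process of rank $S$. The width, the number of samples and the number of iterations are polynomial in the sequence length $T$, the alphabet size and $1/\epsilon$, with a degree that depends only on $S$. The hidden states are never revealed, and we make no mixing, stability, observability or conditioning assumption. In the kernel regime, two-state models already require $e^{\Omega(T)}$ parameters. The proof rests on two facts. First, the training rule has small regret for all bounded decision problems about the forecast target at once. Second, in a process of rank $S$, the next $S^2$ symbols determine the law of the next $T$ symbols with only a polynomial loss of precision.

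## 1. Introduction

Recurrent neural networks (RNNs) are designed to compress an unbounded past into a state of fixed size. Whether gradient-based training can find such a state has been in doubt since Bengio, Simard and Frasconi [5] explained why gradients vanish or explode over long time spans. Cayci and Eryilmaz [6] recently quantified the difficulty. They proved convergence of gradient descent for diagonal RNNs at a width logarithmic in the sample size. Their target must lie in the function space of the neural tangent kernel, and their bounds become exponential in the sequence length $T$ once the recurrent gain passes a threshold.

The first restriction matters as much as the second. A network that stays close to its linearization can only recombine features of the past that were fixed at initialization, so it does not learn what to remember. This leads to three questions.

- Can gradient-based training *learn* the state of a nonlinear system with long memory, at a cost polynomial in $T$?
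- Can it do so for a standard class of systems, defined without reference to a kernel, when the state is hidden and the dynamics are random?
- How far back in time must gradients be propagated?

We answer the first two questions affirmatively, and we show that one time step suffices for the third.

**Training of sequence models.** The convergence rates for nonlinear RNNs in [3, 6] are proved near the linearization at initialization, as are the $T$-independent bounds for Transformers in [4]. In the mean-field regime, [1] proves optimality of limit points, without a rate. Hardt, Ma and Recht [12] obtain polynomial rates outside the kernel regime for *linear* systems, under a condition on the characteristic polynomial.

**Hidden Markov models.** Spectral algorithms [13, 21] are polynomial in the number of states, but they depend on singular values that can be arbitrarily small. Observability alone yields a quasi-polynomial algorithm [10]. Such assumptions can be removed if the learner may query conditional distributions [20]. With ordinary samples and no assumptions, a window of $O(\epsilon^{-1}\log S)$ symbols suffices for next-symbol prediction [27], but tabulating it costs $\exp(\Omega(1/\epsilon))$. None of these methods trains a neural network.

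**Predictive states and calibration.** Output feedback and truncated gradients go back to [8, 15, 30], and forecasts were used as states in [14, 19]. The closest algorithms to ours are those of Langford, Salakhutdinov and Zhang [18] and of Sun, Venkatraman, Boots and Bagnell [29], which learn a filter by regression on future observations. They prove consistency when the regressions are exact. Following [25], the latter work also bounds the regret on the states that the learner itself visits. Neither guarantee prevents small errors from compounding exponentially in $T$.

To prevent this, we use the principle that one forecast can serve many decision problems, which comes from calibration [9, 17] and omniprediction [11]. Gradient fields were used as tests for gradient dynamics in [2]. We also use the linearity of value functions in the belief [28], the performance difference argument [16], and a Lyapunov drift analysis in the spirit of [6].

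### 1.1. Our Contributions

- **Bayes optimality on all hidden Markov models.** For each fixed number of states, polynomial width, sample size and training time suffice (Corollary 4.6). To our knowledge, no guarantee of this kind was known for a gradient-trained recurrent network.
- **A general criterion for learning with long memory.** Theorem 4.4 applies whenever the future cost of a wrong memory state has an upper bound that is affine in the forecast. It also covers nonexpansive nonlinear systems whose state is observed in noise (Proposition 3.5).
- **Short futures control long futures.** Lemma 3.2 is a polynomial, condition-free version of the classical fact that a process of finite rank is determined by short words. It is what removes the need for observability.
- **An exponential separation from the kernel regime.** Any fixed feature space needs dimension $e^{\Omega(T)}$ on a family of two-state systems that our network learns in polynomial time (Proposition 3.6).

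### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of the relevant dimension, and $\Pi$ for the projection onto $\mathbb B$. We set $[X]_t=(X_1,\dots,X_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid [X]_t]$. The letter $C$ denotes absolute constants that may change from line to line. Any other dependence is shown by a subscript.

## 2. Learning Dynamical Systems with Truncated Gradient Descent

### 2.1. Risk Minimization for Dynamical Systems

A system is a random sequence of inputs $X_t\in[-1,1]^d$ and labels $Y_t\in\mathbb B\subset\mathbb R^p$. A predictor reads $[X]_t$ and outputs $F_t$. The Bayes predictor is $F_t^\star=\mathbb E_tY_t$, and the excess squared risk is

$$\mathcal R=\frac1T\sum_{t=1}^T\mathbb E|F_t-F_t^\star|^2 .$$

For next-symbol prediction, $Y_t$ is the one-hot encoding of $X_{t+1}$.

Training also uses a *forecast target* $Z_t\in\mathbb B\subset\mathbb R^k$, which is computed from the observed training sequence. In our main application it is a random embedding of the next few symbols. It is not needed at test time. We write $z_t^\star=\mathbb E_tZ_t$ and $\Xi_t=(Y_t,Z_t)$.

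### 2.2. Recurrent Neural Networks with Forecast Feedback

Let $q=k+d$, let the width $m$ be even, and draw $\omega_1,\dots,\omega_{m/2}$ independently from $\mathcal N(0,r^{-2}I_q)$. The hidden layer consists of the sinusoidal units of [23]:

$$\psi(v)=\sqrt{2/m}\,\big(\cos\langle\omega_i,v\rangle,\ \sin\langle\omega_i,v\rangle\big)_{i\le m/2},\qquad |\psi(v)|=1 .$$

The trainable matrix $\Theta\in\mathbb R^{(p+k)\times m}$ has row blocks $\Theta^y$ and $\Theta^z$. Starting from $h_0=(2,0,\dots,0)\in\mathbb R^k$, the network computes

$$V_t=(h_{t-1},X_t)+\zeta_t,\qquad h_t=\Pi\big(\Theta^z\psi(V_t)\big),\qquad F_t=\Pi\big(\Theta^y\psi(V_t)\big).\tag{2.1}$$

The coordinates of the noise $\zeta_t$ are independent, with Laplace density $e^{-|u|/\sigma}/(2\sigma)$. The risk $\mathcal R(\Theta)$ includes an expectation over this noise.

The weights are shared across time, and the network has no clock. When $\Pi$ is inactive, the hidden layer evolves as an Elman network with a dense, trainable hidden-to-hidden matrix of rank at most $k$.

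### 2.3. Truncated Gradient Descent for Recurrent Neural Networks

Let $\lambda=T/(T+1)$ and $w_t=\lambda^t/\sum_{j=1}^T\lambda^j$. These weights decrease with $t$ and satisfy $w_t\ge1/(eT)$.

Set $\Theta(0)=0$. At iteration $s$, draw a fresh training sequence and fresh noise, run (2.1) with $\Theta(s)$, and update

$$\Theta(s+1)=\Theta(s)-\eta\sum_{t=1}^Tw_t\big(\Theta(s)\psi(V_t)-\Xi_t\big)\psi(V_t)^\top.\tag{2.2}$$

This is a gradient step on $\frac12\sum_tw_t|\Theta\psi(V_t)-\Xi_t|^2$, with backpropagation stopped at $h_{t-1}$. The network always runs on its own states, and the targets are never fed into it.

### 2.4. Main Results: An Overview

**Theorem (Corollary 4.6, informal).** *Suppose that the inputs and labels come from any hidden Markov model with $S$ states and alphabet $\mathcal O$. Let $Z_t\in\mathbb R^S$ be a random embedding of the next $S^2$ symbols. With width $m$ and number of iterations $\tau$ at most $(T|\mathcal O|/(\epsilon\delta))^{C_S}$,*

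$$\frac1\tau\sum_{s<\tau}\mathbb E\,\mathcal R(\Theta(s))\le\epsilon$$

*with probability at least $1-\delta$ over the initialization and the embedding.*

**Theorem (Theorem 4.4, informal).** *Suppose that a system has an affine certificate of size $\nu$, in the sense of Definition 3.1. Then the risk is $O(\epsilon)$ with $\tau=(q\nu/\epsilon)^{O(q)}$ and $m=(q\nu/\epsilon)^{O(q)}\log(2/\delta)$.*

**Remark 2.1.**

- **Impact of memory.** The Bayes predictor may depend on $X_1$ as strongly at time $T$ as at time $1$, as it does for a running parity. The cost is still polynomial in $T$.
- **Dependence on $S$.** No algorithm is also polynomial in $S$ unless parity with noise can be learned efficiently [21]. Our exponent does not depend on the alphabet, whereas a search over model parameters takes time exponential in $|\mathcal O|$.
- **Population risk.** The bounds concern new sequences, and they hold for a uniformly chosen iterate. The number of training sequences is $\tau$.

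## 3. A Class of Dynamical Systems with Long Memory

The analysis compares the network with a finite-state reference predictor. The algorithm knows nothing about this predictor.

**Definition 3.1 (Affine certificate).** Let $\nu\ge2$ and $\epsilon\in(0,1)$. A system $(X,Y,Z)$ belongs to $\mathscr D(\nu,\epsilon)$ if there exist

- a finite set $\mathcal A$ with $\log|\mathcal A|\le\nu$, and an element $a_0\in\mathcal A$;
- measurable maps $\mathsf{next}:\mathcal A\times\mathbb R^d\to\mathcal A$ and $\mathsf{out}:\mathcal A\times\mathbb R^d\to\mathbb B$;
- affine functions $L_a(z)=c_a+\langle\alpha_a,z\rangle$ with $|\alpha_a|\le\nu$, and functions $b_t$ of $[X]_t$,

such that $D_t(a):=L_a(z_t^\star)-b_t\in[0,\nu]$ for $1\le t\le T$ and, for every $|u|<1/\nu$,

$$\mathbb E_{t-1}\Big[|\mathsf{out}(a,X_t+u)-F_t^\star|^2+D_t\big(\mathsf{next}(a,X_t+u)\big)\Big]\le\lambda^{-1}D_{t-1}(a)+\epsilon .\tag{3.1}$$

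We require (3.1) for all $a$ when $2\le t\le T$. When $t=1$ we require it only for $a=a_0$, with $D_0(a_0):=0$.

Informally, $D_t(a)$ bounds the future cost of holding the memory state $a$ at time $t$.

### 3.1. Hidden Markov Models and Processes of Finite Rank

Let $(o_t)_{t\ge1}$ be a process on a finite alphabet $\mathcal O$. Consider the conditional laws of $(o_{t+1},o_{t+2},\dots)$ given $(o_1,\dots,o_t)$, over all $t\ge0$ and all histories of positive probability. They span a space $\mathcal V$ of signed measures on $\mathcal O^{\mathbb N}$, and the *rank* of the process is $\dim\mathcal V$. A time-homogeneous hidden Markov model with $S$ states has rank at most $S$. So does a probabilistic automaton with $S$ states driven by i.i.d. inputs.

Fix $\ell\ge1$ and suppose that

$$X_t=\mathsf x(o_t),\qquad Y_t=\mathsf y(o_t,\dots,o_{t+\ell}),\qquad Z_t=\mathsf z(o_{t+1},\dots,o_{t+\ell}).\tag{3.2}$$

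We take $d=1$ and place the distinct values of $\mathsf x$ at least $1/|\mathcal O|$ apart. The map $\mathsf x$ need not be injective, so part of each symbol may be visible only during training.

For $\mu\in\mathcal V$, let $\|\mu\|$ be its total variation norm, and let $\mu(w)$ be the mass of the sequences that begin with the word $w$. Put

$$\|\mu\|_n=\sum_{w\in\mathcal O^n}|\mu(w)|,\qquad \mu(\mathsf z)=\sum_{w\in\mathcal O^\ell}\mu(w)\,\mathsf z(w).$$

The seminorms $\|\mu\|_n$ are nondecreasing in $n$.

**Lemma 3.2 (Short futures control long futures).** *For each $S$ there are constants $B_S,c_S$ such that, for every process of rank at most $S$ on any finite alphabet,*

$$\|\mu\|_n\le B_S\,n^{c_S}\|\mu\|_{S^2}\qquad\text{for all }\mu\in\mathcal V,\ n\ge1 .$$

*Proof.* Put $N=S^2$. We use Razmyslov's form of the Nagata–Higman theorem [24]: in characteristic zero, an associative algebra that satisfies $x^S=0$ identically also satisfies $x_1\cdots x_N=0$.

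Apply this to the free nonunital algebra modulo all $S$-th powers, and take multilinear parts. It follows that $x_1\cdots x_N$ is a linear combination of expressions

$$u\Big(\sum_\pi y_{\pi(1)}\cdots y_{\pi(S)}\Big)u'.$$

Here $\pi$ runs over permutations, the $y_i$ are nonempty monomials, $u$ and $u'$ are possibly empty monomials, and each variable occurs once. For $S\times S$ matrices, the polarized Cayley–Hamilton theorem rewrites the inner sum as a sum of terms that each contain a trace. As in Procesi [22], we obtain an identity for all real matrices of order at most $S$:

$$M_1\cdots M_N=\sum_i\gamma_i\Big(\prod_j\operatorname{tr}M_{I_{ij}}\Big)M_{J_i}.\tag{3.3}$$

The sum is finite, the coefficients $\gamma_i$ depend only on $S$, and $M_I$ is the product along the ordered list $I$. For each $i$, the lists $I_{ij}$ and $J_i$ partition $\{1,\dots,N\}$. The $I_{ij}$ are nonempty, and there is at least one of them.

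For a word $w$, define $A_w$ by $(A_w\mu)(w')=\mu(ww')$. This operator maps $\mathcal V$ into itself, and $\sum_{w\in\mathcal O^n}\|A_w\mu\|=\|\mu\|$. Choose an Auerbach basis $(\mu_j)$ of $\mathcal V$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then

$$\sum_{w\in\mathcal O^n}|\operatorname{tr}A_w|\le\sum_j\sum_{w\in\mathcal O^n}\|A_w\mu_j\|\le S .\tag{3.4}$$

Let $n\ge N$, and cut each word of length $n$ into $N$ blocks of fixed lengths, all at least $\lfloor n/N\rfloor$. Substitute the operators of these blocks into (3.3). Apply both sides to $\mu$, take the absolute value of the total mass, and sum over all words.

Each block occurs in exactly one factor of each term, so the sums factorize. By (3.4), every trace factor contributes at most $S$. The factor $M_{J_i}$ omits at least one block, so it contributes at most $\|\mu\|_{n-\lfloor n/N\rfloor}$. Hence

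$$\|\mu\|_n\le B_S\|\mu\|_{n-\lfloor n/N\rfloor},\qquad B_S:=1+S^N\sum_i|\gamma_i| .$$

Since $\lfloor n/N\rfloor\ge n/(2N)$, at most $1+2N\log n$ repetitions bring the length below $N$. The claim follows with $c_S=2N\log B_S$. ∎

The next lemma compresses the forecast into $S$ coordinates. Its proof is in Appendix A.

**Lemma 3.3 (Random embedding).** *Fix a process of rank at most $S$. Let $\Gamma\in\mathbb R^{S\times\mathcal O^\ell}$ have independent standard Gaussian entries, and let $\mathsf z(w)$ be column $w$ of $\Gamma/\|\Gamma\|_F$. With probability at least $1-2\delta$,*

$$\|\mu\|_\ell\le|\mathcal O|^\ell S^2\delta^{-3/2}|\mu(\mathsf z)|\qquad\text{for all }\mu\in\mathcal V .$$

**Proposition 3.4 (Certificates for processes of finite rank).** *Suppose that the rank is at most $S$ and that, for some $\Lambda\ge1$ and $c\ge0$,*

$$\|\mu\|_n\le\Lambda n^c|\mu(\mathsf z)|\qquad\text{for all }\mu\in\mathcal V,\ n\ge1 .\tag{3.5}$$

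*Then, for every $\epsilon\in(0,1)$, the system (3.2) belongs to $\mathscr D(\nu,\epsilon)$ with*

$$\nu=C_c\big(\Lambda(\ell T)^{c+1}+S\log(9T/\epsilon)+|\mathcal O|\big).$$

*Proof.* Let $a$ be any map from nonempty input strings to $\mathbb B$. Regard $X_j$ and $Y_j$ as functions on $\mathcal O^{\mathbb N}$, and define a linear functional on $\mathcal V$ by

$$J_a(\mu)=\sum_{j\ge1}\lambda^j\int|a(X_1,\dots,X_j)-Y_j|^2\,d\mu .$$

The $j$-th integrand is at most $4$ and depends on the first $j+\ell$ symbols. Since $\sum_{j\ge1}\lambda^j=T$, we have $|J_a(\mu)|\le4T\|\mu\|$. By (3.5), we also have

$$|J_a(\mu)|\le4\Lambda\sum_{j\ge1}\lambda^j(j+\ell)^c\,|\mu(\mathsf z)|\le\nu|\mu(\mathsf z)| .$$

Therefore $J_a(\mu)=\langle\alpha_a,\mu(\mathsf z)\rangle$ for some $\alpha_a$ with $|\alpha_a|\le\nu$.

Let $\mu_t$ be the law of $(o_{t+1},o_{t+2},\dots)$ given $[X]_t$. It is an average of elements of $\mathcal V$, and $z_t^\star=\mu_t(\mathsf z)$. Take $c_a=0$ and $b_t=\sum_{j\ge1}\lambda^j\mathbb E_t|F^\star_{t+j}-Y_{t+j}|^2$. The Pythagorean identity for conditional expectations gives

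$$D_t(a)=\sum_{j\ge1}\lambda^j\,\mathbb E_t\big|a(X_{t+1},\dots,X_{t+j})-F^\star_{t+j}\big|^2\in[0,4T].$$

Writing $a^x=a(x,\cdot)$ and separating the first term, we get

$$\mathbb E_{t-1}\big[|a(X_t)-F_t^\star|^2+D_t(a^{X_t})\big]=\lambda^{-1}D_{t-1}(a).$$

The Bayes predictor $a_0$ has $D_0(a_0)=0$.

It remains to make the family finite. Let $\mathcal A\ni a_0$ be a maximal family whose functionals $J_a$ are $\epsilon$-separated in the dual norm. A volume comparison gives $|\mathcal A|\le(1+8T/\epsilon)^S$.

Given a real input, round it to the nearest value $x$ of $\mathsf x$. This removes any perturbation with $|u|<1/\nu$. Set $\mathsf{out}(a,x)=a(x)$, and let $\mathsf{next}(a,x)$ be an element of $\mathcal A$ whose functional is within $\epsilon$ of $J_{a^x}$. Since $\|\mu_t\|=1$, this replacement changes $D_t$ by at most $\epsilon$, which proves (3.1). ∎

### 3.2. Nonexpansive Nonlinear Systems

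**Proposition 3.5.** *Let $h_t^\star=G(h^\star_{t-1},X_t)$, with $h_0^\star\in\mathbb B$ fixed. Suppose that $G:\mathbb B\times\mathbb R^d\to\mathbb B\subset\mathbb R^k$ is $1$-Lipschitz in the state and $L$-Lipschitz in the input. If $\mathbb E_tY_t=h_t^\star$ and $Z_t=Y_t$, then the system belongs to $\mathscr D(\nu,\epsilon)$ with $\nu=C(k^2+T(L+1)/\epsilon)$.*

*Proof.* Let $\mathcal A$ be a $(1/\nu)$-net of $\mathbb B$ that contains $a_0=h_0^\star$ and has at most $(3\nu)^k$ points. Let both $\mathsf{next}(a,x)$ and $\mathsf{out}(a,x)$ be a point of $\mathcal A$ nearest to $G(a,x)$.

The function $D_t(a)=T|a-h_t^\star|^2$ has the required form, with $\alpha_a=-2Ta$. For $a'=\mathsf{next}(a,X_t+u)$, we have $|a'-h_t^\star|\le|a-h^\star_{t-1}|+(L+1)/\nu$. Both distances are at most $2$, so

$$(1+T)|a'-h_t^\star|^2\le(1+T)|a-h_{t-1}^\star|^2+4(1+T)(L+1)/\nu .$$

The first term on the right is $\lambda^{-1}D_{t-1}(a)$, and the second is at most $\epsilon$. ∎

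### 3.3. A Lower Bound for the Kernel Regime

Let the inputs be independent and uniform on $T$ tokens. For a sign pattern $\chi$ on the tokens, let $Y_t=\prod_{i\le t}\chi(X_i)$. The pairs $(X_t,Y_t)$ form a process of rank at most $2$ on $2T$ symbols. The following dimension argument is standard; compare [7].

**Proposition 3.6.** *For each $t$, let $\mathcal W_t$ be a linear space of functions of $[X]_t$, of dimension at most $N$, chosen independently of a uniformly random $\chi$. Then*

$$\mathbb E_\chi\,\frac1T\sum_{t=1}^T\min_{F\in\mathcal W_t}\mathbb E|F-F_t^\star|^2\ge\tfrac12\big(1-3Ne^{-T/8}\big).$$

*Proof.* Let $I_t$ be the set of tokens that occur an odd number of times in $[X]_t$, and let $\bar\chi$ be the mean of $\chi$. For $t\ge T/2$ and any set $I$, Fourier inversion and Hoeffding's inequality give

$$\mathbb P(I_t=I)\le\mathbb E_\chi|\bar\chi|^t\le2^{-t}+2e^{-T/8}\le3e^{-T/8}.$$

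For a function $\phi$ with $\mathbb E\phi^2=1$, orthogonality of characters and the Cauchy–Schwarz inequality then give

$$\mathbb E_\chi\big(\mathbb E[\phi Y_t]\big)^2=\sum_I\big(\mathbb E[\phi\mathbf 1_{\{I_t=I\}}]\big)^2\le3e^{-T/8}.$$

Sum this over an orthonormal basis of $\mathcal W_t$, and use $F_t^\star=Y_t=\pm1$. ∎

In particular, a linearized network of any architecture needs $e^{\Omega(T)}$ parameters to reach risk $1/4$ on this family.

## 4. Convergence of Truncated Gradient Descent: Rates and Analysis

Given $\beta\in(0,1/2]$ and $\delta\in(0,1)$, we choose

$$\sigma=\frac\beta q,\qquad r=\frac{\beta^3}{q^2},\qquad\eta=\beta^2,\qquad\tau=\big\lceil\beta^{-4}(3/r)^q\big\rceil,\qquad m\ge Cq^3\tau^2\log\frac\tau\delta .\tag{4.1}$$

### 4.1. Regularity of the Iterates

Let $f_s(v)=\Theta(s)\psi(v)$. Denote the input to the hidden layer at step $t$ of iteration $s$ by $V_{s,t}$, and the residual by $R_{s,t}=f_s(V_{s,t})-\Xi_{s,t}$. Define

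$$K_m(v,v')=\langle\psi(v),\psi(v')\rangle,\qquad K(v,v')=e^{-|v-v'|^2/(2r^2)},\qquad\kappa=(2\pi r^2)^{q/2}.$$

The update (2.2) reads $f_{s+1}=f_s-\eta\sum_tw_tR_{s,t}K_m(V_{s,t},\cdot)$. We compare it with a sequence built from the *same* residuals and the limiting kernel:

$$g_0=0,\qquad g_{s+1}=g_s-\eta\sum_tw_tR_{s,t}K(V_{s,t},\cdot).$$

From now on, expectations are conditional on $(\omega_i)$. For a quantity indexed by $(s,t)$, we write

$$\overline{\mathbb E}[\,\cdot\,]=\frac1\tau\sum_{s<\tau}\sum_{t=1}^Tw_t\,\mathbb E[\,\cdot\,]$$

and omit the indices. Let $\mathsf e=f(V)-g(V)$, so that $R=g(V)-\Xi+\mathsf e$. Let $V'=V+\xi$, where $\xi\sim\mathcal N(0,r^2I_q)$ is independent of everything else.

**Lemma 4.1.** *With probability at least $1-\delta$ over $(\omega_i)$, the following hold for every system.*

1. *$\overline{\mathbb E}|R|^2\le4$.*
2. *$\overline{\mathbb E}|\mathsf e|^2\le C\beta^2$.*
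3. *If $J$ is a measurable function of $v$ that may also depend on $g_s$ and $\Xi_{s,t}$, then $|\overline{\mathbb E}J(V')-\overline{\mathbb E}J(V)|\le2\beta^2\,\overline{\mathbb E}|J(V)|$ whenever the right side is finite.*

The proof is in Appendix A. We work on this event for the rest of the section. In particular, $\overline{\mathbb E}|g(V)|^2$ and $\overline{\mathbb E}|g(V)-\Xi|^2$ are at most $C$.

Let $\|\cdot\|_{\mathscr H}$ be the norm of the reproducing kernel Hilbert space of $K$, applied coordinatewise. The Fourier transform of $K$ takes values in $[0,\kappa]$, and $K(v,\cdot)/\kappa$ is the density of $v+\xi$. Therefore

$$\kappa^{-1}\|g\|_{L^2}^2\le\|g\|_{\mathscr H}^2,\qquad\kappa^{-1}\!\int K(v,v')\phi(v')\,dv'=\mathbb E\,\phi(v+\xi).\tag{4.2}$$

By Jensen's inequality, we also have

$$\|g_{s+1}-g_s\|_{\mathscr H}^2\le\eta^2\sum_tw_t|R_{s,t}|^2.\tag{4.3}$$

**Lemma 4.2 (Local regularity of the learned map).** $\overline{\mathbb E}|g(V)-g(V')|^2\le C\beta^2$.

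*Proof.* Use the Lyapunov function $\mathscr L_0(g)=\|g\|_{\mathscr H}^2-\kappa^{-1}\|g\|_{L^2}^2$. It is a quadratic form with $0\le\mathscr L_0(g)\le\|g\|_{\mathscr H}^2$.

Put $\Delta=g(V)-g(V')$. Expand $\mathscr L_0(g_{s+1})$ using the reproducing property, (4.2) and (4.3), and sum over $s$. This gives

$$0\le\mathbb E\mathscr L_0(g_\tau)\le-2\eta\tau\,\overline{\mathbb E}\langle\Delta,R\rangle+4\eta^2\tau .$$

Thus $\overline{\mathbb E}\langle\Delta,R\rangle\le2\beta^2$. On the other hand,

$$\langle\Delta,R\rangle=\tfrac12|\Delta|^2+\tfrac12\big(|g(V)-\Xi|^2-|g(V')-\Xi|^2\big)+\langle\Delta,\mathsf e\rangle .$$

By Lemma 4.1(3), the middle term has average at least $-C\beta^2$. The last term is at least $-\frac14|\Delta|^2-|\mathsf e|^2$. The claim now follows from Lemma 4.1(2). ∎

### 4.2. A Drift Bound for All Potentials

The algorithm uses only the squared loss. The next proposition shows that it nevertheless controls the residual against every smooth gradient field.

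**Proposition 4.3.** *Let $\Psi:\mathbb R^{p+k}\times\mathbb R^q\to\mathbb R$ be measurable. Suppose that its gradient $\nabla\Psi$ in the first argument satisfies $|\nabla\Psi|\le M$ and is $L$-Lipschitz in that argument. Then*

$$\overline{\mathbb E}\big\langle\nabla\Psi(f(V),V),\,f(V)-\Xi\big\rangle\le C(M+L)\beta .$$

*Proof.* Let $Q=[-3,3]^q$, and define

$$\mathscr L(g)=\frac1\kappa\int_Q\big[\Psi(g(v),v)-\Psi(0,v)\big]dv,\qquad\phi_s(v)=\mathbf 1_Q(v)\nabla\Psi(g_s(v),v).$$

Taylor's theorem, (4.2) and (4.3) give the drift bound

$$\mathscr L(g_{s+1})-\mathscr L(g_s)\le-\eta\sum_tw_t\big\langle\mathbb E_\xi\phi_s(V_{s,t}+\xi),R_{s,t}\big\rangle+\frac{L\eta^2}2\sum_tw_t|R_{s,t}|^2 .$$

Summing over $s$, we obtain

$$\overline{\mathbb E}\langle\phi(V'),R\rangle\le\frac{\mathbb E|\mathscr L(g_\tau)|}{\eta\tau}+2L\eta .\tag{4.4}$$

The Cauchy–Schwarz inequality and (4.2) give $|\mathscr L(g)|\le M(6^q/\kappa)^{1/2}\|g\|_{\mathscr H}$. Expanding the squared norm along the recursion gives

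$$\mathbb E\|g_\tau\|_{\mathscr H}^2\le2\eta\tau\,\overline{\mathbb E}\big[|g(V)||R|\big]+4\eta^2\tau\le C\eta\tau .$$

Since $6^q/\kappa\le(3/r)^q\le\beta^2\eta\tau$, the right side of (4.4) is at most $C(M+L)\beta$.

We now modify the left side of (4.4) in four steps.

1. Replace $R$ by $g(V')-\Xi$. By Lemmas 4.1(2) and 4.2, this costs at most $CM\beta$.
2. Replace $V'$ by $V$ in $\langle\phi(V'),g(V')-\Xi\rangle$. By Lemma 4.1(3), this costs at most $CM\beta^2$.
3. Remove the factor $\mathbf 1_Q$. Since $\mathbb P(V_{s,t}\notin Q)\le\mathbb E|\zeta_t|^2\le2\beta^2$, this costs at most $CM\beta$.
4. Replace $g(V)$ by $f(V)$. This costs at most $\overline{\mathbb E}[L|\mathsf e||R|+M|\mathsf e|]\le C(M+L)\beta$.

The result is the claimed inequality. ∎

### 4.3. Convergence to the Bayes Risk

**Theorem 4.4 (Convergence of truncated gradient descent).** *Let $\nu\ge2$ and $\epsilon,\delta\in(0,1)$, and choose the parameters (4.1) with $\beta=(\epsilon/\nu)^6$. With probability at least $1-\delta$ over the initialization, every system in $\mathscr D(\nu,\epsilon)$ satisfies*

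$$\min_{s<\tau}\mathbb E\,\mathcal R(\Theta(s))\le\frac1\tau\sum_{s<\tau}\mathbb E\,\mathcal R(\Theta(s))\le C\epsilon .$$

**Remark 4.5 (Why errors do not compound).** A regret bound for the squared loss compares $h_t$ with the exact filter applied to $h_{t-1}$. That comparison multiplies the error by the Lipschitz constant of the filter at every step. The proof below measures the error of a state by its future cost $D_t$, which grows only by the factor $1+1/T$. This cost depends on the unknown system, so we need Proposition 4.3 for all potentials.

*Proof of Theorem 4.4.* Write $f=(f^y,f^z)$. For a probability vector $P$ on $\mathcal A$, let $L_P$, $\alpha_P$ and $D_t(P)$ denote the corresponding averages.

*Step 1: the projection moves the state very little.* Let $\varrho_t=|f^z(V_t)-h_t|$ and $\varrho_0=0$. The field $z\mapsto\Pi(z-\Pi z)$ is the gradient of a radial function. It is bounded by $1$ and is $1$-Lipschitz. Since $|Z_t|\le1$, its inner product with $z-Z_t$ at $z=f^z(V_t)$ is at least $\min(\varrho_t^2,\varrho_t)$. Proposition 4.3 gives $\overline{\mathbb E}\min(\varrho^2,\varrho)\le C\beta$, and hence

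$$\overline{\mathbb E}\varrho\le C\sqrt\beta .\tag{4.5}$$

*Step 2: the comparator.* Put $\vartheta=\epsilon/\nu$, and let $P(z)$ be the probability vector proportional to $(e^{-L_a(z)/\vartheta})_{a\in\mathcal A}$. The standard softmax estimates give

$$L_{P(z)}(z)\le\min_aL_a(z)+\vartheta\log|\mathcal A|\le\min_aL_a(z)+\epsilon,\tag{4.6}$$

$$\sum_a|P_a(z)-P_a(z')|\le\frac{2\nu}\vartheta|z-z'| .\tag{4.7}$$

Let $P_t=P(f^z(V_t))$ for $t\ge1$, and let $P_0$ be the point mass at $a_0$.

Given $v=(h,x)$, choose $a=a_0$ if $|h|>3/2$, and draw $a$ from $P(h)$ otherwise. Let $P'(v)$ be the law of $\mathsf{next}(a,x)$, and let $\hat y(v)\in\mathbb B$ be the mean of $\mathsf{out}(a,x)$. Neither function depends on $s$ or $t$.

*Step 3: the learned state is as good as that of the comparator.* Consider the potential

$$\Psi(z,v)=\vartheta\log\sum_ae^{-L_a(z)/\vartheta}+\langle\alpha_{P'(v)},z\rangle .$$

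Its gradient is $\alpha_{P'(v)}-\alpha_{P(z)}$, which is bounded by $2\nu$ and is $(\nu^2/\vartheta)$-Lipschitz. Because each $L_a$ is affine, (4.6) implies

$$L_{P(z)}(Z)-L_{P'(v)}(Z)\le\epsilon+\langle\nabla\Psi(z,v),z-Z\rangle\qquad\text{for all }z,v,Z .$$

Take $(z,v,Z)=(f^z(V_t),V_t,Z_t)$ and apply Proposition 4.3.

The vectors $P_t$ and $P'(V_t)$ are functions of $\Theta(s)$, the noise and $[X]_t$. The fresh training sequence is independent of the first two. We may therefore replace $Z_t$ by $z_t^\star$ inside the expectation. The offsets $b_t$ cancel, and we obtain

$$\overline{\mathbb E}D_t(P_t)\le\overline{\mathbb E}D_t(P'(V_t))+\epsilon+C\nu^3\beta/\epsilon\le\overline{\mathbb E}D_t(P'(V_t))+C\epsilon .\tag{4.8}$$

*Step 4: telescoping over time.* Condition on $\Theta(s)$, the noise and $[X]_{t-1}$. This determines the law of the element $a$ drawn in Step 2 at $v=V_t$.

Suppose first that $|\zeta_t|<1/\nu$. That law is then $P_0$ if $t=1$. If $t>1$, it is within $(2\nu/\vartheta)(|\zeta_t|+\varrho_{t-1})$ of $P_{t-1}$, by (4.7). We apply (3.1), with $u$ equal to the input part of $\zeta_t$.

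The other case has probability at most $\nu\,\mathbb E|\zeta_t|\le\nu\beta$. There we bound the left side of (3.1) by $4+\nu$.

Using Jensen's inequality for $\hat y$ and the bound $0\le D_{t-1}\le\nu$, we get

$$\mathbb E\big[|\hat y(V_t)-F_t^\star|^2+D_t(P'(V_t))\big]\le\lambda^{-1}\mathbb ED_{t-1}(P_{t-1})+\epsilon+\frac{C\nu^3}\epsilon\big(\beta+\mathbb E\varrho_{t-1}\big).$$

We average this inequality over $(s,t)$. The weights decrease, so (4.5) bounds the average of the last term by $C\nu^3\sqrt\beta/\epsilon\le C\epsilon$. Moreover, $w_t/\lambda=w_{t-1}$ for $t\ge2$, while $D_0(P_0)=0$ and $D_T\ge0$. Hence $\lambda^{-1}\overline{\mathbb E}D_{t-1}(P_{t-1})\le\overline{\mathbb E}D_t(P_t)$. Together with (4.8), this yields

$$\overline{\mathbb E}|\hat y(V_t)-F_t^\star|^2\le C\epsilon .\tag{4.9}$$

*Step 5: the output.* The projection $\Pi$ is the gradient of the Huber function. Proposition 4.3 therefore applies to the field $y\mapsto\Pi y-\hat y(v)$. Since $F_t=\Pi f^y(V_t)$ and $\hat y\in\mathbb B$,

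$$|F_t-Y_t|^2-|\hat y-Y_t|^2\le2\langle F_t-\hat y,F_t-Y_t\rangle\le2\langle F_t-\hat y,f^y(V_t)-Y_t\rangle ,$$

where $\hat y=\hat y(V_t)$. The average of the right side is at most $C\beta$. Subtracting the Bayes risk from both losses and using (4.9) gives $\overline{\mathbb E}|F_t-F_t^\star|^2\le C\epsilon$. The theorem follows because $w_t\ge1/(eT)$. ∎

**Corollary 4.6 (All processes of finite rank).** *For each $S$ there is a constant $C_S$ with the following property. Let $\epsilon,\delta\in(0,1/2)$, take $\ell=S^2$, and let $\mathsf z$ be the embedding of Lemma 3.3. There are parameters, depending only on $(S,|\mathcal O|,T,\epsilon,\delta)$ and satisfying*

$$m,\ \tau\le\Big(\frac{T|\mathcal O|}{\epsilon\delta}\Big)^{C_S},$$

*such that each system (3.2) of rank at most $S$ has $\frac1\tau\sum_{s<\tau}\mathbb E\,\mathcal R(\Theta(s))\le\epsilon$, with probability at least $1-\delta$ over the initialization and the embedding.*

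*Proof.* By Lemmas 3.2 and 3.3, condition (3.5) holds with probability at least $1-2\delta$, with $c=c_S$ and $\Lambda=B_S|\mathcal O|^{S^2}S^2\delta^{-3/2}$. Apply Proposition 3.4 and then Theorem 4.4 with $q=S+1$. Finally, rescale $\epsilon$ and $\delta$ by absolute constants. ∎

**Remark 4.7 (Forecasting one symbol).** Suppose that the emission matrix of a hidden Markov model has full column rank, with least singular value $\gamma$. Then $\|\mu\|\le\sqrt S\gamma^{-1}\|\mu\|_1$ on $\mathcal V$. The same proof applies with $\ell=1$ and $c=0$, and gives $m,\tau\le(ST|\mathcal O|/(\gamma\epsilon\delta))^{O(S)}$. Thus forecasting the next symbol suffices, with no condition on the transition matrix.

**Remark 4.8 (The state converges to the posterior).** The training of $\Theta^z$ does not involve $\Theta^y$. Applying Corollary 4.6 with $Y_t=Z_t$ therefore shows that $h_t$ approaches $z_t^\star$ in the same averaged sense. For a hidden Markov model, $z_t^\star$ is a linear image of the posterior of the hidden state. Linear representations of this posterior have been observed empirically in trained Transformers [26].

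**Remark 4.9 (Streams of unbounded length).** Consider next-symbol prediction for a stationary hidden Markov model with $S\ge2$ states, and let $F_t^\infty$ be the Bayes predictor given the infinite past. As in [27], Pinsker's inequality and the chain rule give $\sum_{t\le T}\mathbb E|F_t^\infty-F_t^\star|^2\le2\log S$. Train with $T=\lceil2\epsilon^{-1}\log S\rceil$, and reset the state every $T$ steps. The average excess risk relative to $F^\infty$ is then at most $2\epsilon$, at a cost polynomial in $1/\epsilon$ and independent of the mixing time.

## 5. Conclusion and Future Work

We proved that one-step gradients suffice for a recurrent network to learn the Bayes predictor of every process of bounded rank, at a cost polynomial in the sequence length. The trained network builds its own memory, and no fixed feature space of subexponential dimension can match it.

The result has several limitations. It concerns the truncated gradient, and we do not analyze full backpropagation through time. The proof uses injected noise and a frozen first layer with a localized kernel, so it covers sinusoidal units but not $\tanh$ or ReLU units. The exponents are large and we have not optimized them. In particular, $C_S$ depends on the coefficients of the identity (3.3).

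The main open question is whether training the first layer as well can make the cost polynomial in $S$ for observable models.

## Appendix A. Proofs of the Auxiliary Estimates

### A.1. Proof of Lemma 3.3

The vectors $y=(\mu(w))_{w\in\mathcal O^\ell}$ with $\mu\in\mathcal V$ form a subspace of dimension at most $S$. In an orthonormal basis of this subspace, $\Gamma$ is a standard Gaussian matrix with $S$ rows and at most $S$ columns.

The distance from each column to the span of the others stochastically dominates the absolute value of a standard normal variable. All these distances are therefore at least $\delta/S$, with probability at least $1-\delta$. A unit vector has a coordinate of size at least $S^{-1/2}$, so on this event $|\Gamma y|\ge\delta S^{-3/2}|y|$.

By Markov's inequality, $\|\Gamma\|_F^2\le S|\mathcal O|^\ell/\delta$ with probability at least $1-\delta$. The claim follows from $\|\mu\|_\ell\le|\mathcal O|^{\ell/2}|y|$ and $\mu(\mathsf z)=\Gamma y/\|\Gamma\|_F$. ∎

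### A.2. Proof of Lemma 4.1

*Part 1.* We have $2\langle f(V),R\rangle\ge|R|^2-|\Xi|^2\ge|R|^2-2$. Since $|\psi|=1$ and $\eta\le1/2$, expanding (2.2) gives

$$\|\Theta(s+1)\|_F^2\le\|\Theta(s)\|_F^2-\frac\eta2\sum_tw_t|R_{s,t}|^2+2\eta .$$

Consequently, on every sample path,

$$\sum_{s<\tau}\sum_tw_t|R_{s,t}|^2\le4\tau .\tag{A.1}$$

*Part 2.* We follow the covering argument of [23]. Put $\iota=1/(q\tau)$. The kernel $K_m$ is an average of $m/2$ independent terms $\cos\langle\omega_i,v-v'\rangle$, each with mean $K(v,v')$.

By a chi-squared tail bound, $K_m-K$ is $(3\sqrt q/r)$-Lipschitz as a function of $v-v'$, except with probability $e^{-m/C}$. Apply Hoeffding's inequality on a net of mesh $\iota r/(6\sqrt q)$ in the ball of radius $2/\iota$. The logarithm of the size of this net is at most $Cq\log\tau$. By (4.1), we get $|K_m-K|\le\iota$ on the whole ball, with probability at least $1-\delta$.

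Outside the ball, $|K_m-K|\le2\le\iota|v-v'|$. Hence

$$|K_m(v,v')-K(v,v')|\le\iota(1+|v|)(1+|v'|)\qquad\text{for all }v,v' .$$

The Cauchy–Schwarz inequality and (A.1) now give, for every $v$ and every $s\le\tau$,

$$|f_s(v)-g_s(v)|^2\le4\iota^2\eta^2\tau\,(1+|v|)^2\sum_{s'<\tau}\sum_tw_t(1+|V_{s',t}|)^2 .$$

Since $\mathbb E(1+|V_{s,t}|)^4\le Cq^2$, we conclude that $\overline{\mathbb E}|\mathsf e|^2\le C(q\iota\eta\tau)^2=C\eta^2\le C\beta^2$.

*Part 3.* Condition on the earlier iterations, the entire current training sequence and $\zeta_1,\dots,\zeta_{t-1}$. Then $J$ is fixed, and $V$ has a shifted product Laplace density.

A further shift by $\xi$ changes the logarithm of this density by at most $\sum_j|\xi_j|/\sigma$. The ratio of the densities of $V'$ and $V$ therefore differs from $1$ by at most

$$\mathbb E\exp\Big(\sum_j|\xi_j|/\sigma\Big)-1\le\mathbb Ee^{\beta^2|\mathsf N|}-1\le\beta^2\big(\mathbb Ee^{|\mathsf N|}-1\big)\le2\beta^2 ,$$

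where $\mathsf N$ is a standard normal variable. The first two inequalities use convexity and $qr/\sigma=\beta^2$. Integrating $J$ against the two densities completes the proof. ∎
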